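# In-context learning of exact least squares in every dimension using a transformer trained only on simple linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer normalization allows a transformer with linear self-attention to imitate the closed form solution of simple regression, and experiments suggest that training sometimes finds this mechanism. We ask whether training can produce, in polynomial time, a solver that is correct on every prompt. We consider a block with two fixed attention layers that read the data and two trained attention layers followed by layer normalization. The block is trained by stochastic gradient descent on simple regression, with the regression coefficients as the only target. We prove that, from almost every initialization, it converges exponentially fast to the closed form solution. When the same block is looped, it becomes a conjugate gradient method in every dimension. After $O(d^2(B+\log(Nd)))$ training steps, $d+1$ loops solve all least squares problems with $d$ covariates, $N$ samples and $B$-bit entries, exactly after rounding and whatever their rank or conditioning. The block outputs its estimate in homogeneous coordinates. We also show that the usual scalar readout needs a training time exponential in the number of correct bits.

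## 1 Introduction

Trained transformers can solve a regression problem given in the prompt almost as well as least squares [1]. Explicit constructions show that they can run gradient descent [2, 3, 4] or Newton's iteration [5]. Akyürek et al. [3] also observed that layer normalization can approximate a division. Hagiwara [6, 7] used this to construct the closed form solution of simple regression, and found evidence for it in some training runs. These papers ask which algorithm is acquired through training, and how the closed form is related to gradient methods.

The known training guarantees mostly concern iterations with fixed coefficients. One linear attention layer learns one preconditioned gradient step [8]. Looped models learn several such steps [9], as do models supervised with the intermediate iterates [10]. In [11], one trained layer is looped to run normalized gradient descent. The closest work on layer normalization is that of Wu, Zhang and Cao [12]. They prove that population gradient descent from a structured initialization trains a looped normalized model into the power method, at the rate $t^{-1/2}$ and with diverging weights. Dutta and Sra [13] represent recurrences of conjugate gradient type with memory registers, but their learned coefficients do not depend on the prompt. None of these learned algorithms terminates at the least squares solution on all prompts. In experiments, even high precision is hard to obtain by training [14].

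In this paper, we prove that training can produce an exact solver. Our block has 150 trained weights, which make sense in every dimension. It is trained for a single pass, on prompts that may be as simple as those of [6], and it is never shown an intermediate iterate. We obtain three results.

1. Stochastic gradient descent (SGD) converges exponentially fast from almost every initialization. The limit does not depend on the training distribution.
2. On simple regression, the limit is the closed form solution. In higher dimensions, its loops are the steps of a conjugate gradient method, and it minimizes the loss of the looped model on each individual prompt.
3. Polynomially many training steps make the model correct on all prompts of a given bit length at once.

Thus the closed form and the gradient method, which are contrasted in [6], are here two uses of the same learned weights.

The conjugate gradient method that appears is Craig's [15]. Its equivalence with an exact search over the gradient and the previous step is classical [16], and we include a short proof. Our convergence proof starts from the perceptron argument [17], in which every update increases the inner product with the solution. Layer normalization gives this property to our nonconvex loss, and a logarithmic potential turns it into a global exponential rate.

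Section 2 defines the model and its training. Section 3 constructs the solver, and Section 4 proves that training finds it. Section 5 lists what remains open. Appendix A treats the scalar readout.

## 2 Problem setting

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. As in [12], layer normalization is $\mathrm{LN}(h)=h/|h|$, and we put $\mathrm{LN}(0)=0$. The centered version gives the same map, up to a constant, if $h$ is stored as $(h,-h)$. For $h'\ne0$,

$$|\mathrm{LN}(h)-\mathrm{LN}(h')|\le 2|h-h'|/|h'|. \tag{1}$$

All arithmetic is exact.

### 2.2 Setting of in-context learning

A prompt consists of $N\ge1$ samples $(x_n,y_n)\in\mathbb R^d\times\mathbb R$, where $d\ge1$. Simple regression is the case $d=1$. Let $X$ have rows $(1,x_n)$ and let $\Sigma=X^\top X$. The goal is the minimum norm least squares estimate $\widehat\theta=X^+y$, which gives the prediction $(1,u)\widehat\theta$ at any point $u$.

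The data tokens are $z_n=(1,x_n,y_n,0)\in\mathbb R^{d+3}$. Let $e_y$ and $e_0$ be the unit vectors of the last two coordinates. We define

$$G=\sum_{n=1}^N z_nz_n^\top,\qquad E=I-e_ye_y^\top,\qquad S=GEG,$$

$$\omega=(-\widehat\theta,1,0),\qquad \nu=1/|\omega|,\qquad \tau=\nu\omega .$$

The unit vector $\tau$ is the estimate in homogeneous coordinates. The matrix $S$ is positive semidefinite and nonzero, and its rank is at most $d+1$. Let $\kappa$ be the ratio of its largest to its smallest positive eigenvalue.

A vector $\theta$ solves the normal equations exactly when $(-\theta,1,0)$ lies in $\ker EG=\ker S$. Hence $\omega$ is the shortest vector of $\ker S$ whose $e_y$-coordinate is $1$. It follows that

$$\text{the orthogonal projection of } e_y \text{ onto } \ker S \text{ is } \nu\tau. \tag{2}$$

### 2.3 Linear self-attention

A head of linear self-attention (LSA) returns to a token $q$ the vector

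$$\sum_{j}\langle W_3q,W_1q_j\rangle\,W_2q_j,$$

where $q_j$ runs over the tokens allowed by a mask. We never modify the data tokens. One further token holds the state. Its embedding is divided into slices of length $d+3$, which hold an estimate $v$, a search direction $g$, a memory $p$ and intermediate results.

### 2.4 Transformer structure

A block maps $(v,p)$ to a new pair by four LSA layers.

The first two layers are fixed and attend to the data. The first returns $\sum_n\langle v,z_n\rangle Ez_n=EGv$. For $v=(-\theta,1,0)$, this is the negative gradient of half the in-context squared error, as in [2]. The second returns $\sum_n\langle EGv,z_n\rangle z_n=Sv$. We set

$$g=\mathrm{LN}(Sv),\qquad V=[v,\,g,\,p].$$

The last two layers are trained. They have $K\ge10$ heads, and the state token attends only to itself. Head $k$ has weights $\alpha_{k,1},\dots,\alpha_{k,4},w_k\in\mathbb R^3$. The two layers compute

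$$h_k=\langle V\alpha_{k,1},V\alpha_{k,2}\rangle\,V\alpha_{k,3},\qquad H=\sum_{k=1}^K\langle h_k,V\alpha_{k,4}\rangle\,Vw_k. \tag{3}$$

Let $H'$ be the same sum with the values $Vw_k$ replaced by $[0,g,p]w_k$. The block outputs $(\mathrm{LN}(H),\mathrm{LN}(H'))$, so the memory records the direction of the last step. Since the weights act as scalars on the slices, they define a block for every $d$ and $N$.

To solve a prompt, we start from $(v_0,p_0)=(e_y,e_0)$ and apply the block $L$ times, obtaining $(v_l,p_l)$. If $\langle v_l,e_y\rangle\neq0$, we decode $\theta_l$ by

$$v_l/\langle v_l,e_y\rangle=(-\theta_l,1,*).$$

The model output $\theta_{\rm out}$ is the decoded $\theta_l$, $0\le l\le L$, with the smallest residual $|S(-\theta_l,1,0)|$.

### 2.5 Training data for the transformer

The training prompts are i.i.d., with $d_0\ge1$ covariates and $N_0\ge d_0+1$ samples. We assume that the covariates have a joint density and that, given them, $\widehat\theta$ has a density. The latter holds if the true coefficients are drawn independently from a density, with or without independent additive noise. In particular, it holds for the data of [6], where $d_0=1$.

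At each step we draw a new prompt and a standard Gaussian vector $\xi$. We apply the block once, to $v=e_y$ and the random memory $p=\mathrm{LN}(GE\xi)$. The loss is

$$\ell=\tfrac12|\mathrm{LN}(H)-\tau|^2 .$$

For noiseless prompts, the target thus encodes the true coefficients. With $w=(w_k)$ and $\alpha=(\alpha_{k,j})$, the SGD update is

$$w\leftarrow w-\eta|H|^2\nabla_w\ell,\qquad \alpha\leftarrow\alpha-\chi\eta|H|^2\nabla_\alpha\ell. \tag{4}$$

The step size is proportional to the variance used by the normalization, and $\chi\ge0$ is a ratio of learning rates. No update is made if $H=0$.

## 3 A construction of transformer

### 3.1 Coefficients of the block

For unit vectors $v,g,p$, put

$$s=(s_1,s_2,s_3)=(\langle v,g\rangle,\langle v,p\rangle,\langle g,p\rangle).$$

These are the off-diagonal entries of $\Gamma=V^\top V$, whose diagonal entries are $1$. By (3),

$$H=Va(s),\qquad H'=a_2(s)g+a_3(s)p,\qquad a=\sum_k(\alpha_{k,1}^\top\Gamma\alpha_{k,2})(\alpha_{k,3}^\top\Gamma\alpha_{k,4})\,w_k .$$

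Here $a$ belongs to the 30-dimensional space $\mathcal A$ of triples of polynomials in $s$ of degree at most two. We write $a=T(\alpha)w$, which is linear in $w$ and polynomial in $\alpha$. Multiplying $a$ by a positive number does not change the output of the block.

The map $T(\alpha)$ is onto $\mathcal A$ for almost every $\alpha$. Indeed, by taking the $\alpha_{k,j}$ to be coordinate vectors, we can make ten of the scalar factors equal to the ten monomials. Hence a maximal minor of $T(\alpha)$ is a nonzero polynomial.

### 3.2 Output of one block

We define

$$a^*=(1-s_3^2,\ \ s_2s_3-s_1,\ \ s_1s_3-s_2).$$

Direct substitution shows that $Va^*(s)$ is orthogonal to $g$ and $p$. If $P$ is the orthogonal projection onto $\mathrm{span}(g,p)$, the block with coefficients $a^*$ therefore has

$$H=(1-s_3^2)(v-Pv),\qquad H'=-(1-s_3^2)Pv. \tag{5}$$

Consider a training sample with $d_0=1$ and $|s_3|<1$. Then $g$ and $p$ span the range of $S$. By (2) and (5), $\mathrm{LN}(H)=\tau$. Thus one block gives the closed form solution of simple regression exactly, with finite weights.

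### 3.3 Output of the looped block

Now take any prompt in any dimension. Let $\mathcal K_l=\mathrm{span}(Se_y,\dots,S^le_y)$, with $\mathcal K_0=\{0\}$. Let $r_l$ be the component of $e_y$ orthogonal to $\mathcal K_l$. By (2), $r_l$ is the point of $e_y+\mathcal K_l$ closest to $\nu\tau$. It is the $l$-th iterate of Craig's conjugate gradient method for $EGr=0$, started at $e_y$. Note that $\nu\le|r_l|\le1$.

**Lemma 1.** *There is a first index $l^*\le d+1$ with $Sr_{l^*}=0$, and $r_{l^*}=\nu\tau$. For $1\le l\le l^*$, the block with coefficients $a^*$ produces*

$$v_l^*=\mathrm{LN}(r_l),\qquad p_l^*=\mathrm{LN}(r_l-r_{l-1}),$$

*and all vectors normalized on the way are nonzero. No weights, even if they differ between loops, produce a $v_l$ closer to $\tau$ than $v_l^*$ among unit vectors.*

*Proof.* Suppose that $Sr_0,\dots,Sr_l$ are nonzero, and put $\Delta_j=r_j-r_{j-1}$. We have $Sr_l\in\mathcal K_{l+1}$ and $\langle r_l,Sr_l\rangle>0$. Hence $Sr_l\notin\mathcal K_l$, and $\Delta_{l+1}$ is nonzero and spans the orthogonal complement of $\mathcal K_l$ in $\mathcal K_{l+1}$. These spaces lie in the range of $S$, so they can increase at most $d+1$ times. Once $Sr_l=0$, (2) gives $r_l=\nu\tau$.

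The first loop produces $\mathrm{LN}(r_1)$ and $\mathrm{LN}(\Delta_1)$ by (5), because $e_0$ is orthogonal to $e_y$ and $Se_y$. Let $1\le l<l^*$. Since $S\mathcal K_{l-1}\subset\mathcal K_l$, the vector $Sr_l$ is orthogonal to $\mathcal K_{l-1}$. Therefore

$$\mathrm{span}(Sr_l,\Delta_l)=\mathrm{span}(\Delta_{l+1},\Delta_l).$$

This is a plane, so $|s_3|<1$. The projection of $r_l$ onto it is $-\Delta_{l+1}$, and (5) completes the induction.

For arbitrary weights, $v_l$ lies in the orthogonal sum $\mathbb Re_0\oplus\mathbb Rr_l\oplus\mathcal K_l$. The projection of $\tau$ onto this space is a positive multiple of $r_l$. This proves the last claim. ∎

### 3.4 Discussion

The construction in [6] divides by the variance of the inputs, and it becomes exact only as a scale $R$ tends to infinity. Appendix A shows that such divergence is unavoidable for a scalar readout with the usual stabilized normalization, and that it makes training slow. In homogeneous coordinates, Cramer's rule is the polynomial map (5). Its determinant $1-s_3^2$ is a common factor, which the normalization removes exactly.

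## 4 Training of the transformer

### 4.1 Main result

**Theorem 2.** *Fix a training distribution as in Section 2.5. For almost every initialization $(\alpha_0,w_0)$, there is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and $\zeta>0$, there are $\chi_0>0$ and $C$ such that, for each $\chi\in[0,\chi_0]$, the following statements hold with probability at least $1-\zeta$, simultaneously for all $d$, all $N$ and all prompts.*

*(a) For every $l\le l^*$, the state $v_l$ of the trained model converges to $v_l^*$ as the number $t$ of training steps tends to infinity.*

*(b) Let $0<\delta\le1/2$, and put*

$$Z=\frac{\kappa|\omega|}{\delta},\qquad L_0=\min\{d+1,\ \lceil5\sqrt\kappa\log Z\rceil\}.$$

*If $t\ge CL_0\log Z$ and $L\ge L_0$, then $|\theta_{\rm out}-\widehat\theta|\le\delta$.*

The constant $C$ does not depend on the test prompt or its dimension. Thus $d+1$ loops always suffice. Conditioning and accuracy then affect only the training time, and only logarithmically.

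**Corollary 3.** *On the same event, $O(d^2(B+\log(Nd)))$ training steps and $d+1$ loops suffice for all prompts with integer entries of absolute value at most $2^B$, $B\ge1$. Rounding the output to the nearest fractions of bounded denominator gives $\widehat\theta$ exactly.*

### 4.2 Uniqueness of the optimal block

For a training sample, define the linear map $\Phi$ on $\mathcal A$ by $\Phi a=Va(s)$. When $d_0>1$, one block cannot in general reach the target. The next lemma shows that $a^*$ is nevertheless optimal for almost every sample, and that the samples determine it.

**Lemma 4.** *(a) Almost surely, $\Phi a^*\neq0$, and the projection of $\tau$ onto the range of $\Phi$ is a positive multiple of $\Phi a^*$.*

*(b) If $\Phi a\in\mathbb R\,\Phi a^*$ almost surely, then $a\in\mathbb Ra^*$.*

*Proof.* We first show that no nonzero polynomial in $s$ vanishes with positive probability. Put $Jx=(x,\langle\widehat\theta,x\rangle,0)$, and let $\xi'$ consist of the first $d_0+1$ entries of $\xi$. Since $X^\top y=\Sigma\widehat\theta$,

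$$g=\mathrm{LN}(J\Sigma^2\widehat\theta),\qquad p=\mathrm{LN}(J\Sigma\xi').$$

Thus $s$ is a real analytic function of $(\Sigma,\widehat\theta,\xi')$ on the set where $\Sigma\succ0$, $\Sigma[1,1]=N_0$, $\widehat\theta\ne0$ and $\xi'\ne0$. This is a connected open subset of an affine space. The triple has a density on it, because $\Sigma$ is a polynomial in the covariates that attains every such matrix.

The image of this analytic function contains every $s$ with $\Gamma\succ0$ and $s_1>0$. To see this, choose $g,p\perp e_0$ such that $[e_y,g,p]$ has Gram matrix $\Gamma$. Since $e_y\notin\mathrm{span}(g,p)$, some vector $(-\widehat\theta,1,0)$ is orthogonal to $g$ and $p$. Then $g=Jg'$ and $p=Jp'$, where $\langle\widehat\theta,g'\rangle=s_1>0$. By this inequality, some positive definite matrix maps $\widehat\theta$ to $g'$. Let $\Sigma$ be its square root, rescaled so that $\Sigma[1,1]=N_0$, and let $\xi'=\Sigma^{-1}p'$.

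A nonzero polynomial in $s$ therefore pulls back to a nonzero analytic function, whose zero set is null. In particular, $\det\Gamma>0$ almost surely.

By (5), the range of $\Phi$ is the orthogonal sum of $\mathbb R\,\Phi a^*$ and $\mathrm{span}(g,p)$. We have $\tau\perp g,p$ and $\langle\tau,\Phi a^*\rangle=(1-s_3^2)\nu>0$. This proves (a).

Under the assumption of (b), $a(s)$ is almost surely parallel to $a^*(s)$. Hence $a_ja_1^*=a_1a_j^*$ as polynomials. Since $a_1^*$ and $a_2^*$ are coprime, $a_1^*$ divides $a_1$. Comparing degrees gives $a_1=ca_1^*$ for a constant $c$, and then $a=ca^*$. ∎

### 4.3 Stochastic gradient descent through layer normalization

Fix any inner product on $\mathcal A$, and let $\hat a=a^*/|a^*|$. Regard $\ell$ as a function of $a$, and put

$$u=-\eta|\Phi a|^2\,\nabla_a\ell .$$

We allow a small error in each step, in order to include the training of $\alpha$ later.

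**Lemma 5.** *There are $\eta_0,\epsilon_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $a_0\notin\mathbb R\hat a$. Suppose that*

$$a_{t+1}=a_t+u_t+u_t',\qquad |u_t'|\le\epsilon_0|u_t|,$$

*where $u_t$ is computed from a fresh sample and $u_t'$ depends only on the samples drawn so far. For every $\zeta>0$, there are $c,C_0>0$, independent of the $u_t'$, such that with probability at least $1-\zeta$,*

$$\left|\frac{a_t}{|a_t|}-\hat a\right|\le C_0e^{-ct}\ \text{ for all }t,\qquad \sum_t|u_t|\le C_0. \tag{6}$$

In this subsection and the following ones, a subscript on $a$ denotes the training step.

*Proof.* The columns of $V$ are unit vectors, so $\|\Phi\|\le\Lambda$ for a constant $\Lambda$. Put

$$n=\mathrm{LN}(\Phi a),\qquad n^*=\mathrm{LN}(\Phi\hat a),\qquad \Pi=I-n^*n^{*\top}.$$

By Lemma 4(a), the projection of $\tau$ onto the range of $\Phi$ is $\gamma n^*$ with $0<\gamma\le1$. Let $\rho$ be the distance from $a$ to $\mathbb R\hat a$. By Lemma 4(b), the quadratic form below vanishes only on $\mathbb R\hat a$. Hence there is $\lambda>0$ such that

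$$\mathbb E\big[\gamma\,|\Phi\hat a|\,|\Pi\Phi a|^2\big]\ge\lambda\rho^2\quad\text{for all }a. \tag{7}$$

*One step.* Differentiating $\ell=1-\langle n,\tau\rangle$ gives

$$u=\eta\gamma\,|\Phi a|\,\Phi^\top\big(n^*-\langle n,n^*\rangle n\big).$$

The vector in parentheses is orthogonal to $n$ and has length $|\Pi n|$. Consequently,

$$\langle u,a\rangle=0,\qquad |u|\le\eta\Lambda|\Pi\Phi a|\le\eta\Lambda^2\rho, \tag{8}$$

$$\langle u,\hat a\rangle=\eta\gamma\,|\Phi a|\,|\Phi\hat a|\,|\Pi n|^2\ge\frac{\eta\gamma\,|\Phi\hat a|\,|\Pi\Phi a|^2}{\Lambda|a|}. \tag{9}$$

These relations also hold when $\Phi a=0$.

*The potential.* For $\rho>0$, let $\vartheta\in(0,\pi)$ be the angle between $a$ and $\hat a$. We define

$$U(a)=\log\tan(\vartheta/2)=\log\rho-\log\big(|a|+\langle a,\hat a\rangle\big).$$

Since $dU/d\vartheta=1/\sin\vartheta$, we have $|\nabla U|=1/\rho$. If $\langle a,\hat a\rangle\ge0$, the two terms on the right have Hessians of norm at most $1/\rho^2$ and $5/\rho^2$. Since $U(-a)=-U(a)$, we obtain $\|\nabla^2U\|\le6/\rho^2$ whenever $\rho>0$.

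Because $u\perp a$ and $dU/d(\cos\vartheta)=-1/\sin^2\vartheta$,

$$\langle\nabla U,u\rangle=-\frac{|a|\,\langle u,\hat a\rangle}{\rho^2}.$$

By (7) and (9), the expectation of this quantity is at most $-\eta\lambda/\Lambda$. This bound is uniform in $a$, even near the opposite direction $-\hat a$.

We now choose

$$\epsilon_0=\min\Big\{1,\frac{\lambda}{4\Lambda^3}\Big\},\qquad \eta_0=\min\Big\{\frac1{4\Lambda^2},\frac{\lambda}{192\Lambda^5}\Big\}.$$

By (8), the whole step has length at most $2\eta\Lambda^2\rho\le\rho/2$. Along it, the distance to $\mathbb R\hat a$ stays at least $\rho/2$. Thus $U_t=U(a_t)$ is always defined, and $|U_{t+1}-U_t|\le4\eta\Lambda^2$. Taylor's formula gives

$$\mathbb E[U_{t+1}-U_t\mid\text{past}]\le-\frac{\eta\lambda}{\Lambda}+\epsilon_0\eta\Lambda^2+48\eta^2\Lambda^4\le-2c,\qquad c=\frac{\eta\lambda}{4\Lambda}.$$

*Concentration.* By the Azuma–Hoeffding inequality, for $b>0$ and $t\ge1$,

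$$\Pr(U_t>U_0+b-ct)\le\exp\Big(-\frac{(b+ct)^2}{32\eta^2\Lambda^4t}\Big).$$

For large $b$, the sum over $t$ is at most $\zeta$. Outside these events, the first bound in (6) follows from $|a_t/|a_t|-\hat a|\le2e^{U_t}$.

Moreover, $\sin\vartheta_t\le2e^{U_t}$ is summable, and (8) gives $|a_{t+1}|\le|a_t|(1+2\eta\Lambda^2\sin\vartheta_t)$. Hence $|a_t|$ is bounded by a constant. Then $|u_t|\le\eta\Lambda^2|a_t|\sin\vartheta_t$ gives the second bound. ∎

### 4.4 Training both layers

For almost every initialization, $T(\alpha_0)$ is onto and $a_0=T(\alpha_0)w_0\notin\mathbb Ra^*$. We give $\mathcal A$ the inner product whose norm is

$$|a|=\min\{|w|:T(\alpha_0)w=a\}.$$

Then $T(\alpha_0)T(\alpha_0)^\top=I$. Take the constants of Lemma 5 for this inner product.

By the chain rule, the update (4) is

$$w_{t+1}=w_t+T(\alpha_t)^\top u_t,\qquad \alpha_{t+1}=\alpha_t+\chi\,(\partial a/\partial\alpha)^\top u_t .$$

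Thus $a_{t+1}=a_t+u_t+u_t'$, where

$$u_t'=\big(T(\alpha_t)T(\alpha_t)^\top-I\big)u_t+\big(T(\alpha_{t+1})-T(\alpha_t)\big)w_{t+1}.$$

Choose $r>0$ such that $\|T(\alpha)T(\alpha)^\top-I\|\le\epsilon_0/2$ for $|\alpha-\alpha_0|\le r$. In particular, $\|T(\alpha)\|\le2$ there. Consider the compact set

$$\Omega=\{|\alpha-\alpha_0|\le r,\ |w-w_0|\le2C_0\}.$$

For $\chi\le1$ and a step starting in $\Omega$, the vector $u_t$ is bounded by (8). Hence both $|\alpha_{t+1}-\alpha_t|$ and the norm of the second term of $u_t'$ are at most $C_1\chi|u_t|$, for a constant $C_1$. We choose $\chi_0\le1$ so that

$$C_1\chi_0\le\min\{\epsilon_0/2,\ r/C_0\}.$$

Then $|u_t'|\le\epsilon_0|u_t|$ for every step starting in $\Omega$.

Apply Lemma 5 to the sequence that follows training through its first exit from $\Omega$, if there is one, and continues with $u_t'=0$. On the event (6), the total movements of $w$ and $\alpha$, including the exit step, are at most $2C_0$ and $r$. So there is no exit. We conclude that (6) holds for the actual training with probability at least $1-\zeta$.

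### 4.5 Prediction

The rest of the argument is deterministic, given (6). This is why it applies to all prompts at once. After a positive rescaling of $a_t$, we have

$$|a_t-a^*|\le\epsilon_t:=|a^*|C_0e^{-ct}.$$

*Proof of Theorem 2.* Part (a) follows by continuity, because no zero vector is normalized in Lemma 1.

For (b), put

$$\beta=\frac{\delta\nu^3}{24\kappa},\qquad \mu=\frac\beta\kappa .$$

Let $k\le l^*$ be the first index at which the angle between $v_k^*$ and $\tau$ has sine at most $\beta$.

*Number of loops.* The Chebyshev polynomial on the positive spectrum of $S$ gives the standard bound

$$|r_l-\nu\tau|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^l\le2e^{-2l/\sqrt\kappa}\qquad(l\ge1).$$

The sine is at most $|r_l-\nu\tau|/\nu$, and $2/(\nu\beta)\le48Z^4\le Z^{10}$. Together with Lemma 1, this shows that $k\le L_0$.

*Size of the normalized vectors.* Let $l<k$. The component of $v_l^*$ orthogonal to $\tau$ lies in the range of $S$ and has length more than $\beta$. Hence $|Sv_l^*|\ge\mu\|S\|$. Since $S^2\preceq\|S\|S$, the ideal block has $s_1\ge\mu$ at this state. Since $v_l^*\perp p_l^*$, it also has $1-s_3^2\ge s_1^2$. By (5),

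$$|H|\ge\mu^2\frac{|r_{l+1}|}{|r_l|}\ge\mu^2\nu\ge\mu^3,\qquad |H'|\ge\mu^2s_1\ge\mu^3 .$$

*Propagation of the error.* Put $D_l=|v_l-v_l^*|+|p_l-p_l^*|$, so that $D_0=0$. Suppose that $l<k$ and $D_l\le\mu/2$. Then the three columns of $V$ are unit vectors, and by (1) the two search directions differ by at most $2D_l/\mu$. The vectors $H$ and $H'$ are polynomial in the bounded quantities $V$ and $a$. Applying (1) again gives

$$D_{l+1}\le C_2\mu^{-4}(D_l+\epsilon_t),$$

where $C_2\ge1$ does not depend on the prompt or the dimension. By induction, $D_k\le\mu/2$ as soon as

$$(2C_2\mu^{-4})^k\epsilon_t\le\mu/2 .$$

Since $1/\mu\le24Z^3$ and $Z\ge2$, this holds for $t\ge CL_0\log Z$.

*Decoding.* The angle between $v_k^*$ and $\tau$ is acute, so $|v_k-\tau|\le3\beta\le\nu/2$. Hence $\langle v_k,e_y\rangle\ge\nu/2$, and

$$|\theta_k-\widehat\theta|\le\left|\frac{v_k}{\langle v_k,e_y\rangle}-\frac\tau\nu\right|\le\frac{12\beta}{\nu^2}.$$

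It remains to account for the choice of the output. Every decoded vector $\omega_l=(-\theta_l,1,0)$ lies in $\mathbb Re_y+\mathrm{range}\,S$. By (2), it is a multiple of $\tau$ plus some $h\in\mathrm{range}\,S$. Comparing $e_y$-coordinates gives

$$\omega_l-\omega=h-\langle h,e_y\rangle\tau/\nu .$$

Therefore $|\theta_l-\widehat\theta|\le2|h|/\nu\le2\kappa|S\omega_l|/(\nu\|S\|)$. The selected residual is at most $|S\omega_k|\le\|S\|\,|\theta_k-\widehat\theta|$. We conclude that

$$|\theta_{\rm out}-\widehat\theta|\le\frac{24\kappa\beta}{\nu^3}=\delta.\qquad∎$$

*Proof of Corollary 3.* Put $M=(N(d+2)4^B)^2$ and $Q=M^{d+1}$. The matrices $S$ and $\Sigma$ are integral and positive semidefinite, with norm at most $M$ and rank at most $d+1$. For each of them, the product of the positive eigenvalues is a positive integer, since it is a coefficient of the characteristic polynomial up to sign. Every positive eigenvalue is therefore at least $M^{-d}$. This gives $\kappa\le Q$ and $|\widehat\theta|\le Q$.

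The Cayley–Hamilton theorem on the range of $\Sigma$ shows that the entries of $\widehat\theta=\Sigma^+X^\top y$ are fractions with denominator at most $Q$. Distinct fractions of this kind differ by at least $Q^{-2}$. Apply Theorem 2 with $\delta=Q^{-2}/3$. Then $\log Z=O(d\log M)$, and the required number of steps is $O(d^2\log M)$. ∎

## 5 Conclusion and future work

We proved that SGD through layer normalization acquires the closed form solution of simple regression at an exponential rate. Looping the trained block gives a conjugate gradient method. After polynomial training time, it solves every least squares problem of a given size and bit length, although it may have been trained with a single covariate. Several points are not covered.

- The two layers that read the data are fixed. The memory update and the sharing of weights across coordinates are part of the architecture. We do not show that these can be learned, and we do not analyze the model TF(4,2,2) of [6].
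- The final decoding and the choice among the loops take place outside the network.
- We train a single pass with the step size in (4). By Lemma 1, the limit is also optimal for the looped loss up to termination. Global convergence of backpropagation through many loops remains open.
- The exponential rate uses exact targets. With a noisy label at a prediction point as the target, the gradient noise would not vanish at $a^*$.

## Appendix A. A lower bound for the scalar readout

Consider any fixed network $f_W$ with scalar output. Assume that it is built from polynomial maps of its weights and activations, and from normalizations $h\mapsto h/\sqrt{|h|^2+\varepsilon}$ with a fixed $\varepsilon>0$. This includes the transformers of [6, 7] of any size, when layer normalization has its usual stabilizing constant.

Let $\mathcal B$ be a closed box, with nonempty interior, of simple regression prompts and prediction points $(x,y,u)$. Assume that the sample variance $\mathrm{Var}(x)$ is positive on $\mathcal B$. Let $\widehat y$ be the least squares prediction.

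**Proposition 6.** *There are $c,k>0$ such that, for all weights $W$,*

$$\max_{\mathcal B}|f_W-\widehat y|\ge c(1+|W|)^{-k}.$$

*Hence gradient flow on a nonnegative loss, and any training method with bounded updates, need time $2^{\Omega(b)}$ to reach the error $2^{-b}$ on $\mathcal B$.*

*Proof.* The function $f_W$ is real analytic on the whole space of $(x,y,u)$, and $\mathrm{Var}(x)\,\widehat y$ is a polynomial. If $f_W=\widehat y$ on $\mathcal B$, the identity theorem gives $f_W=\widehat y$ wherever $\mathrm{Var}(x)>0$. Take $x=(0,\dots,0,h)$, $y=(0,\dots,0,1)$ and $u=1$. Then $\widehat y=1/h$, whereas $f_W$ stays bounded as $h\to0$. So no weights are exact on $\mathcal B$.

By compactness,

$$m(R)=\min_{|W|\le R}\max_{\mathcal B}|f_W-\widehat y|$$

is positive. It is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [18, Section 2.6]. Applying this to $1/m$ proves the inequality.

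Bounded updates give $|W_t|=O(t)$. Gradient flow on a nonnegative loss has $\int_0^\infty|\dot W|^2dt<\infty$, so $|W_t|=O(\sqrt t)$. The time bound follows. ∎
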